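\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{definition*}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Dec}{\mathsf{Dec}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\eq}{eq}

\title{The Exact Exponent of Outcome Indistinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
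An auditor who may run a risk predictor, or read its code, is harder to satisfy than one who sees only past predictions. Dwork, Kim, Reingold, Rothblum and Yona formalized such audits as \emph{Outcome Indistinguishability}. They showed that size-$s$ distinguishers making $q$ queries to the predictor can be fooled, up to advantage $\eps$, by a predictor of size $s\cdot q^{O(1/\eps^2)}$. Their conditional lower bound has exponent $\Omega(1/\eps)$.

We determine the exponent exactly, for every fixed $\eps<1/2$. There is an explicit odd integer $\tau=\frac{1}{2\pi\eps^2}+O(1)$ such that size $O(s\,q^{\tau-1})$ always suffices. Relative to an oracle, this is optimal up to logarithmic factors. Without an oracle, the clique-counting assumption of the earlier work already forces an exponent $\Omega(1/\eps^2)$, and an assumption on counting the satisfying assignments of formulas forces the exact exponent. For distinguishers of size $(d+n)^c$ that receive a $d$-bit individual and the predictor's $n$-bit code, the optimal predictor size is $\widetilde\Theta(d^{c^\tau})$, with no assumption and no oracle.
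\end{abstract}

\section{Introduction}

A risk score assigns a probability to an event that happens once. No single outcome can refute it, so the scoring algorithm has to be judged by the audits that it survives. How complicated must an algorithm be in order to survive them?

When auditors see only individuals, scores and outcomes, the algorithm need not be much more complicated than the auditors themselves \cite{TTV09,HKRR18}. Matters change when auditors may consult the algorithm. Each improvement to the predictor then also improves the audit, which may call for a further improvement. This paper determines how many times that can happen, and at what cost.

\subsection{Predictions that Withstand Their Own Use in an Audit}

We work in the framework of Dwork, Kim, Reingold, Rothblum and Yona \cite{DKRRY21}.

\paragraph{Basic notation.}
Nature draws an individual $x\in\X\subseteq\{0,1\}^d$ from a distribution $\D$, and then an outcome $o^*\in\{0,1\}$ with mean $p^*(x)$. The function $p^*$ is arbitrary. A predictor is a function $p:\{0,1\}^d\to[0,1]$, and it generates a modeled outcome $\tilde o\in\{0,1\}$ with mean $p(x)$.

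\begin{definition*}[Outcome Indistinguishability \cite{DKRRY21}]
A predictor $p$ is \emph{$(\A,\eps)$-OI} if $|\Delta_A(p)|\le\eps$ for every distinguisher $A\in\A$, where
\[
\Delta_A(p)=\Pr[A(x,o^*;p)=1]-\Pr[A(x,\tilde o;p)=1].
\]
\end{definition*}

In \emph{oracle-access} OI, $A$ may query $p$ on individuals of its choice. We call $A$ an $(s,q)$-distinguisher if it has size at most $s$ and makes at most $q$ queries. In \emph{code-access} OI, $A$ receives the $n$-bit description of a circuit for $p$, and has size at most $(d+n)^c$ for a constant $c>1$.

For these two notions, \cite{DKRRY21} constructs predictors of size $s\cdot q^{O(1/\eps^2)}$ and $d^{2^{O(1/\eps^2)}}$, respectively. It also shows that oracle-access OI with $\eps=1/(100k)$ is as hard as counting $k$-cliques. This leaves a quadratic gap in the exponent for oracle access, and an exponential gap in the exponent for code access.

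\subsection{Our Contributions}

We close both gaps.
\begin{enumerate}[(1)]
\item We construct OI predictors using $\tau(\eps)\approx 1/(2\pi\eps^2)$ updates, at any level of access.
\item For oracle access, we prove that the resulting exponent is exactly optimal. This holds unconditionally relative to an oracle, and under a counting assumption in the plain model.
\item For code access, we prove that the resulting doubly exponential bound is optimal, unconditionally.
\end{enumerate}

\paragraph{The Exponent.}
Let $S_T$ be a sum of $T$ independent uniform signs. For $0<\eps<1/2$, define
\begin{equation}\label{eq:tau}
\eps_T=\frac{\E|S_T|}{2T},\qquad \tau=\tau(\eps)=\max\{T\ge1:\eps_T>\eps\}.
\end{equation}
The integer $\tau$ is always odd and lies within $2$ of $1/(2\pi\eps^2)$. Its first values are as follows.
\[
\begin{array}{c|cccc}
\eps&[\frac14,\frac12)&[\frac3{16},\frac14)&[\frac5{32},\frac3{16})&[\frac{35}{256},\frac5{32})\\[3pt]\hline
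\tau&1&3&5&7
\end{array}
\]
In the informal statements below, $\eps$ and $c$ are fixed, and a tilde hides polylogarithmic factors.

\paragraph{Feasibility and Constructions.}

\begin{result}[Informal]\label{res:upper}
For every Nature and every class $\A$ of $(s,q)$-distinguishers, there is an $(\A,\eps)$-OI predictor of size $O(s\,q^{\tau-1})$. For code-access distinguishers of size $(d+n)^c$, there is one of size $\widetilde O(d^{c^\tau})$.
\end{result}

\paragraph{Unconditional Hardness.}
Theorem~\ref{res:upper} remains true if all circuits may use gates for an auxiliary function. In that setting its first bound cannot be improved.

\begin{result}[Informal]\label{res:rel}
For all $s\ge q\ge\poly\log s$, relative to some auxiliary function, there are a Nature and a class $\A$ of $(s,q)$-distinguishers for which every $(\A,\eps)$-OI predictor has size $\widetilde\Omega(s\,q^{\tau-1})$.
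\end{result}

The second bound is optimal for ordinary circuits.

\begin{result}[Informal]\label{res:code}
For all large $d$, there is a Nature on $\{0,1\}^d$ for which every predictor that is $\eps$-OI against all code-access distinguishers of size $(d+n)^c$ has size $\widetilde\Omega(d^{c^\tau})$.
\end{result}

\paragraph{Hardness via Fine-Grained Complexity.}
For oracle access with no auxiliary function, we give uniform reductions from counting problems. They use an efficiently sampleable Nature and only $\tau$ distinguishers.

\begin{result}[Informal]\label{res:fine}
Counting $\tau$-cliques in $n$-vertex graphs reduces to polylogarithmically many evaluations of any predictor that is $\eps$-OI for certain $(\widetilde O(n^3),\widetilde O(n))$-distinguishers. Moreover, if counting the satisfying assignments of $N$-variable formulas of small linear depth requires time $2^{N-o(N)}$, then no exponent below $\tau$ suffices against $(s,s)$-distinguishers.
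\end{result}

The clique distinguishers have the same time and query bounds as those of \cite{DKRRY21}, while the clique size grows from $1/(100\eps)$ to about $1/(2\pi\eps^2)$. Under the same assumption, that counting $k$-cliques takes time $n^{\Omega(k)}$, the lower bound improves from $n^{\Omega(1/\eps)}$ to $n^{\Omega(1/\eps^2)}$.

\paragraph{Discussion.}
The cost of an audit is a staircase in its tolerance. At $\eps=1/4$, a predictor of size $O(s)$ suffices, however many queries the auditors make. At any fixed tolerance slightly below $1/4$ the cost is $sq^2$, and at $\eps=1/10$ it is $sq^{14}$.

The oracle-access lower bounds have two limitations. They need $q$ to exceed a fixed polynomial in $1/\eps$ and $\log s$, so they do not cover a constant number of queries. In the plain model they are conditional, and removing the condition would give superlinear circuit lower bounds for $\mathsf P$ (Section~\ref{sec:counting}).

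\subsection{Technical Overview}

\paragraph{Constructing OI predictors.}
A successful distinguisher casts a vote in $\{-1,0,1\}$ on each individual, saying which way the prediction should move. The algorithm of \cite{DKRRY21} takes a gradient step in that direction. We instead keep a tally of the votes, and predict the probability that the tally would end up positive if the remaining votes were coin tosses. The advantages of $T$ successive distinguishers then sum to at most $T\eps_T$, so one of the first $T$ predictors is $\eps_T$-OI.

\paragraph{Lower bounds.}
As in \cite{DKRRY21}, we use functions $f_1,\dots,f_T$ of increasing hardness. A predictor that knows $f_{j-1}$ enables a distinguisher to compute $f_j$, and that distinguisher forces the predictor to know $f_j$. The earlier construction gives each function its own $1/T$ fraction of the population, which limits $T$ to $O(1/\eps)$. In ours, every individual carries an input for every function, and the outcome is the \emph{majority} of the $T$ values. Each $f_j$ then has correlation exactly $\eps_T$ with $p^*$, the same quantity that appears in the upper bound.

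The difficulty is that, for $\eps$ just below $\eps_T$, the predictor need only have a faint correlation with $f_{j-1}$. We therefore encode each function so that it can be list decoded from any noticeable correlation. To find the right member of the list, we play the candidates against one another along a self-reduction that removes one variable at a time. In our clique and oracle constructions this takes only polylogarithmically many queries, so nothing is lost in the exponent.

For code access no decoding is needed. We take the $f_j$ to be random functions of increasing input length. Correlating with $f_{j-1}$ forces the code to be long, and a long code entitles the distinguisher to enough gates to compute $f_j$.

\subsection{Broader Context and Related Notions}

\paragraph{Regularity and supersimulators.}
The lower levels of OI correspond to the regularity lemma of Trevisan, Tulsiani and Vadhan \cite{TTV09} and to multi-calibration \cite{HKRR18}. Dwork and Tankala \cite{DT25} recast the code-access construction as a \emph{supersimulator}, which fools circuits larger than itself, and bound its number of updates by $1/(3\eps^2)$. We know of no earlier improvement to the lower bounds of \cite{DKRRY21}.

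For distinguishers with no access to the predictor, black-box lower bounds of order $1/\eps^2$ are known for simulation \cite{CCL18} and for the hardcore lemma \cite{LTW11}. Blanc, Hayderi, Koch and Tan \cite{BHKT24} use a majority of random functions on disjoint inputs to show that the size loss in the hardcore lemma is necessary. Our hard Natures have that form, with inner functions of very different complexities. A single step of our code-access argument is the counting argument of \cite[Remark~1.6]{TTV09}.

\paragraph{Online prediction.}
Our update rule is Cover's minimax strategy for predicting a binary sequence \cite{Cov65}, run separately at each individual. Similar potentials underlie boosting by majority \cite{Fre95}, and the constant $1/\sqrt{2\pi}$ also governs the maximal variation of a bounded martingale \cite{MZ77}. Deriving OI from no-regret learning is an established approach \cite{DLLT23}. What is new here is that Cover's strategy gives the exact exponent.

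\paragraph{Decoding.}
Our decoder is assembled from known ideas: the Goldreich--Levin algorithm \cite{GL89}, list decoding along curves with a guessed value \cite{CPS99,STV01}, and refereeing between competing oracles \cite{FK97,Hir15}. Goldreich and Rothblum \cite{GR18} give related average-case reductions for clique counting. Our auxiliary function adapts the lower bound for summing a multiquadratic polynomial \cite{JKRS09,AW09}.

\paragraph{Fine-grained assumptions.}
Subexponential algorithms for bounded-width CNF satisfiability were announced in 2026, along with refutations of several sharp fine-grained conjectures, including one for $k$-clique (see \cite{Gas26,Agg26}). We do not use the Exponential Time Hypothesis. We know of no refutation of the two assumptions mentioned above. Theorems~\ref{res:upper}--\ref{res:code}, and the reductions behind Theorem~\ref{res:fine}, depend on neither.

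\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} proves Theorem~\ref{res:upper}. Section~\ref{sec:lower} proves Theorems~\ref{res:rel}--\ref{res:fine}.

\section{Outcome Indistinguishability}\label{sec:prelim}

\paragraph{Advantages.}
Logarithms are binary, and expectations over individuals are under $\D$. For a deterministic distinguisher $A$, let $\delta_A^p(x)=A(x,1;p)-A(x,0;p)\in\{-1,0,1\}$. Conditioning on $x$ gives
\begin{equation}\label{eq:adv}
\Delta_A(p)=\E\big[(p^*(x)-p(x))\,\delta_A^p(x)\big].
\end{equation}
A predictor that fools every fixing of a randomized distinguisher's coins also fools that distinguisher. Hence our upper bounds extend to randomized classes, and our lower bounds for randomized classes extend to deterministic ones.

\paragraph{Circuits.}
Ordinary gates have fan-in at most two. The size of a circuit is its number of wires, including output wires, and an oracle gate is charged for each of its input and output bits. A predictor circuit outputs its value in binary. A query returns a prescribed number of leading digits of that value. We fix an injective encoding that describes size-$S$ circuits on $d$ inputs in $O(S\log(S+d))$ bits. The class $\A_c$ consists of all code-access distinguishers that use, for each description length $n$, a circuit of size at most $(d+n)^c$.

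\paragraph{The thresholds.}
We set $S_0=0$ and $\sgn(0)=0$.

\begin{proposition}\label{prop:tau}
We have $\eps_1=1/2$ and $\eps_{2k}=\eps_{2k+1}=\binom{2k}{k}2^{-2k-1}$ for $k\ge1$. Consequently $\tau$ is odd, and
\[
\frac1{2\pi\eps^2}-2\le\tau<\frac1{2\pi\eps^2}+1.
\]
\end{proposition}

\begin{proof}
Write $S_T=S_{T-1}+\xi$. By symmetry,
\[
\E|S_T|=T\,\E[\xi\sgn(S_T)]=T\,\Pr\big[S_{T-1}\in\{0,1\}\big].
\]
Thus $\eps_T=2^{-T}\binom{T-1}{\lfloor (T-1)/2\rfloor}$, which gives the formula and shows that $\tau=2k+1$ for some $k\ge0$. Now apply the standard estimates $(\pi(k+\frac12))^{-1/2}\le\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$ to the inequalities $\eps_{2k+3}\le\eps<\eps_{2k+1}$.
\end{proof}

\section{Outcome Indistinguishability beyond Gradient Descent}\label{sec:upper}

For integers $r\ge0$ and $w$, let
\[
\pi_r(w)=\Pr[w+S_r>0]+\tfrac12\Pr[w+S_r=0].
\]

\paragraph{Algorithm 1.}
Set $T=\tau(\eps)+1$ and $W_0\equiv0$. For $t=1,\dots,T$:
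\begin{enumerate}[(1)]
\item Let $p_t(x)=\pi_{T-t}(W_{t-1}(x))$.
\item If $p_t$ is $(\A,\eps)$-OI, return it.
\item Otherwise choose $A\in\A$ with $|\Delta_A(p_t)|>\eps$. Put $v_t=\sgn(\Delta_A(p_t))\cdot\delta_A^{p_t}$ and $W_t=W_{t-1}+v_t$.
\end{enumerate}
For code access, $p_t$ is presented as the circuit constructed below. The algorithm is an existence proof, and we do not bound the cost of finding $A$.

\paragraph{Bounding the iteration complexity.}

\begin{lemma}\label{lem:iter}
Algorithm 1 returns a predictor, after at most $\tau$ updates.
\end{lemma}

\begin{proof}
Suppose that all $T$ rounds reach step (3). By \eqref{eq:adv}, and since $\eps\ge\eps_T$,
\begin{equation}\label{eq:fail}
\sum_{t=1}^T\E[(p^*-p_t)\,v_t]>T\eps_T.
\end{equation}
Let $U_t(w)=\E|w+S_{T-t}|$, a convex function of $w$. Since $|i+1|-|i-1|=2\sgn(i)$ for every integer $i$, we have, for integer $w$,
\[
\frac{U_t(w+1)+U_t(w-1)}2=U_{t-1}(w),\qquad
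\frac{U_t(w+1)-U_t(w-1)}2=2\pi_{T-t}(w)-1.
\]
So for $v\in[-1,1]$, convexity gives
\[
U_t(w+v)\le\tfrac{1+v}2U_t(w+1)+\tfrac{1-v}2U_t(w-1)=U_{t-1}(w)+v\,(2\pi_{T-t}(w)-1).
\]
Fix an individual, substitute $w=W_{t-1}$ and $v=v_t$, and sum over $t$. We obtain
\[
(2p^*-1)\sum_tv_t\le|W_T|=U_T(W_T)\le U_0(0)+\sum_t(2p_t-1)\,v_t.
\]
As $U_0(0)=2T\eps_T$, this says that $\sum_t(p^*-p_t)v_t\le T\eps_T$ at every individual, contradicting \eqref{eq:fail}.
\end{proof}

\paragraph{Bounding the predictor's complexity.}
We maintain a circuit, of size $s_t$, that computes both $W_t$ and $p_{t+1}$. Since $p_1\equiv1/2$, we have $s_0=O(1)$. The circuit for round $t$ contains the previous circuit, two evaluations of $A$, an addition, and a table for $\pi_{T-t-1}$. The table has $O(T)$ entries, each a dyadic rational with $O(T)$ digits. The addition and the table therefore have size $O(T^2)$, and no rounding is needed.

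\subsection{Obtaining Oracle-Access OI}

\begin{theorem}\label{thm:upper}
Let $s\ge q\ge1$ and $0<\eps<1/2$. For every Nature and every class $\A$ of $(s,q)$-distinguishers, there is an $(\A,\eps)$-OI predictor of size
\[
O\big((s+\tau^2)(2q+1)^{\tau-1}\big),
\]
where the implied constant is absolute. The same holds if all circuits may use gates for a fixed auxiliary function.
\end{theorem}

\begin{proof}
Replace each query of $A$ by a copy of the previous circuit. Then $s_t\le(2q+1)s_{t-1}+2s+O(T^2)$. In particular $s_1=O(s+T^2)$, because $q\le s$. Summing the geometric series gives $s_t=O((s+T^2)(2q+1)^{t-1})$ for $t\ge1$. By Lemma~\ref{lem:iter}, we need only $t\le\tau$.
\end{proof}

\subsection{Obtaining Code-Access OI}

\begin{theorem}\label{thm:upper-code}
Fix $c>1$ and $0<\eps<1/2$. For every Nature on $\{0,1\}^d$, there is an $(\A_c,\eps)$-OI predictor of size $\widetilde O(d^{c^\tau})$.
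\end{theorem}

\begin{proof}
Hard-wire the description of $p_t$ into both copies of $A$. It has length $n=O(s_{t-1}\log(s_{t-1}+d))$, and $s_t\le s_{t-1}+2(d+n)^c+O(T^2)$. Induction gives $s_t=\widetilde O(d^{c^t})$, and Lemma~\ref{lem:iter} finishes the proof.
\end{proof}

\section{Matching Barriers to Efficient Outcome Indistinguishability}\label{sec:lower}

Throughout this section, $T\ge1$ and $0<\gamma<\eps_T$, and we prove hardness at advantage $\eps_T-\gamma$. The statements in the introduction take $T=\tau$ and $\gamma=\eps_\tau-\eps$.

\subsection{Majority Outcomes}

Let $f_1,\dots,f_T:\X\to\{\pm1\}$ be independent and uniformly distributed under $\D$. Their \emph{majority Nature} is
\[
p^*(x)=\tfrac12+\tfrac12\sgn\big(f_1(x)+\dots+f_T(x)\big).
\]
It is deterministic when $T$ is odd. A \emph{guessing distinguisher} computes a sign $g$ without looking at the outcome $o$, and accepts if and only if $2o-1=g$. It may use $x$, its coins, and its access to the predictor.

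\begin{lemma}\label{lem:maj}
Suppose that a guessing distinguisher $A$, given access to $p$, satisfies $\Pr[g\ne f_j(x)]\le\eta$. If $|\Delta_A(p)|\le\eps_T-\gamma$, then $\E[pf_j]\ge\gamma-2\eta$.
\end{lemma}

\begin{proof}
By symmetry, $\E[p^*f_j]=\E[S_T\sgn(S_T)]/(2T)=\eps_T$. For every fixing of the coins, $\delta_A^p=g$. So \eqref{eq:adv} gives
\[
\eps_T-\gamma\ge\E[(p^*-p)g]\ge\E[(p^*-p)f_j]-2\eta=\eps_T-\E[pf_j]-2\eta.\qedhere
\]
\end{proof}

\subsection{Hardness of Code-Access OI}

Fix an absolute constant $C_1\ge2$ such that every Boolean function of $m+2$ bits has a circuit of size at most $C_12^m$.

\begin{theorem}\label{thm:code}
Let $c>1$ and $\lambda=(2C_1/\gamma^2)^{1/(c-1)}$. Suppose that $d\ge\lambda$ and $Tc^T\log d\le d$. There is a Nature, with $\D$ uniform on $\{0,1\}^d$, for which every $(\A_c,\eps_T-\gamma)$-OI predictor has description length greater than $(d/\lambda)^{c^T}$.
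\end{theorem}

\begin{proof}
Let $n_j=\lambda(d/\lambda)^{c^j}$. Then $n_0=d$, $n_j=\gamma^2n_{j-1}^c/(2C_1)$, and $1\le n_j\le d^{c^j}$. For $1\le j\le T$, let $m_j=\lfloor\log(n_{j-1}^c/C_1)\rfloor$, so that
\begin{equation}\label{eq:mj}
C_12^{m_j}\le n_{j-1}^c,\qquad \gamma^22^{m_j}\ge n_j,\qquad m_j+1\le c^j\log d.
\end{equation}
By the last inequality, an individual has room for $T$ disjoint blocks $(z_j,e_j)\in\{0,1\}^{m_j}\times\{\pm1\}$. We take $f_j(x)=e_j\,g_j(z_j)$ for functions $g_j:\{0,1\}^{m_j}\to\{\pm1\}$ to be chosen. The signs $e_j$ make the $f_j$ independent and uniform, and we use their majority Nature.

Choose $g_j$ uniformly at random. For a fixed predictor $p$,
\[
\E[pf_j]=2^{-m_j}\sum_zg_j(z)\,\E[p\,e_j\mid z_j=z],
\]
and each conditional expectation lies in $[-\frac12,\frac12]$. By Hoeffding's inequality and \eqref{eq:mj}, we have $\E[pf_j]\ge\gamma$ with probability at most $\exp(-2\gamma^22^{m_j})\le\exp(-2n_j)$. There are fewer than $2^{n_j+1}<\exp(2n_j)$ descriptions of length at most $n_j$. We may therefore fix $g_j$ so that every predictor with $\E[pf_j]\ge\gamma$ has description length greater than $n_j$.

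Let $p$ be an OI predictor with description length $n$. Certainly $d+n\ge n_0$. If $d+n\ge n_{j-1}$, then by \eqref{eq:mj} the distinguisher that guesses $f_j(x)$ has size at most $(d+n)^c$. Lemma~\ref{lem:maj} with $\eta=0$ gives $\E[pf_j]\ge\gamma$, and hence $n>n_j$. By induction, $n>n_T\ge(d/\lambda)^{c^T}$.
\end{proof}

For fixed $\eps$ and $c$, the predictor thus has size $\Omega(d^{c^\tau}/\log d)$. This proves Theorem~\ref{res:code}.

\subsection{Polynomial Summation and Hardness of Oracle-Access OI}

Let $\F$ be the field of prime order $P$, with elements written as strings of $\ell=\lceil\log P\rceil$ bits. Let $\Phi(y,u)$ be a polynomial on $\F^M\times\F^N$ of total degree at most $D$, where $D\ge1$. Its \emph{summation problem} is to compute
\[
\Sigma(y)=\sum_{u\in\{0,1\}^N}\Phi(y,u).
\]
Below, \emph{cost} may be read either as running time or as circuit size. We assume that $\Phi$ can be evaluated at cost $L\ge M+N$.

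\begin{theorem}\label{thm:reduction}
There is an absolute constant $C_0$ with the following property. Let $N=a+(T-1)b$ for integers $a\ge b\ge1$, and suppose that $P\ge(2DN/\gamma)^{C_0}$. Then, for some $K=(DN\ell\log(2L)/\gamma)^{O(1)}$, there exist:
\begin{itemize}
\item a Nature on individuals of $O(T(M+N)\ell)$ bits, sampleable at cost $2^NKL$;
\item a class $\A$ of $T$ randomized distinguishers, each with cost at most $2^aKL$ and at most $2^bK$ queries;
\item a randomized algorithm with cost at most $KL$ and at most $K$ queries,
\end{itemize}
such that the algorithm, given oracle access to any $(\A,\eps_T-\gamma)$-OI predictor, computes $\Sigma(y)$ with probability at least $2/3$ for every $y$. All three are uniform given the parameters, including $P$, and use $\Phi$ only by evaluating it.
\end{theorem}

We describe the procedures as drawing uniform field elements. With fair coins, Nature uses rejection sampling, and its cost is an expected cost. The other procedures cut the sampling off after logarithmically many attempts, and we leave slack for the resulting error.

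\paragraph{The levels.}
For $z=(y,u,h)\in\F^M\times\F^N\times\F^N$, define
\[
Q(z)=2^{-N}\sum_{\sigma\in\{0,1\}^N}\Phi(y,\,u_1+\sigma_1h_1,\dots,u_N+\sigma_Nh_N).
\]
This polynomial has degree at most $D$, and
\begin{equation}\label{eq:ends}
Q(y,u,\mathbf 0)=\Phi(y,u),\qquad 2^NQ(y,\mathbf 0,\mathbf 1)=\Sigma(y).
\end{equation}
For a coordinate $i$ and a bit $\sigma$, let $z^{i,\sigma}$ be obtained from $z$ by replacing $(u_i,h_i)$ with $(u_i+\sigma h_i,0)$. Then
\begin{equation}\label{eq:split}
Q(z)=\tfrac12\big(Q(z^{i,0})+Q(z^{i,1})\big).
\end{equation}
For $1\le j\le T$, let $V_j$ be the linear subspace on which $h_i=0$ for all $i>a+(j-1)b$. Each $V_j$ is closed under $z\mapsto z^{i,\sigma}$, and $V_T$ is the whole space.

\paragraph{Nature.}
An individual consists of $T$ independent uniform blocks $(z_j,r_j,e_j)\in V_j\times\{0,1\}^\ell\times\{\pm1\}$. Let
\[
f_j(x)=e_j\,(-1)^{\langle Q(z_j),r_j\rangle},
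\]
where the inner product is between $\ell$-bit strings. These signs are independent and uniform, and we use their majority Nature.

\paragraph{Decoding from a faint correlation.}
We use two published algorithms.

\begin{fact}[Goldreich--Levin \cite{GL89}; see {\cite[Section~3.5]{OD14}}]\label{fact:gl}
For $H:\{0,1\}^\ell\to\{\pm1\}$, let $\widehat H(v)=\E_r[H(r)(-1)^{\langle v,r\rangle}]$. Given $\kappa\in(0,1]$ and oracle access to $H$, a randomized $\poly(\ell/\kappa)$-time algorithm outputs at most $4/\kappa^2$ strings. With probability at least $1/2$, they include every $v$ with $|\widehat H(v)|\ge\kappa$.
\end{fact}

\begin{fact}[Sudan \cite{Sud97}; see \cite{STV01}]\label{fact:sudan}
Given $m$ distinct pairs in $\F^2$ and integers $D'\ge1$ and $k>\sqrt{2D'm}$, at most $2m/k$ univariate polynomials of degree at most $D'$ pass through at least $k$ of the pairs. They can be listed in randomized time $\poly(m,\ell,\log(1/\beta))$ with failure probability at most $\beta$.
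\end{fact}

\begin{lemma}\label{lem:decode}
There is a randomized oracle algorithm $\Dec$ such that, whenever $\E[pf_j]\ge\gamma/2$,
\[
\Pr[\Dec^p(j,z)=Q(z)]\ge2/3\qquad\text{for every }z\in V_j.
\]
It makes at most $K_0$ queries and has cost at most $K_0L$, where $K_0=(DN\ell\log(2L)/\gamma)^{O(1)}$.
\end{lemma}

\begin{proof}
Write $V=V_j$, and set
\[
\mu=\frac\gamma8,\quad
B=\Big\lceil\frac{64}{\gamma^2}\Big\rceil,\quad
R=\Big\lceil\frac{3B}\mu\Big\rceil,\quad
\eta=\frac{\mu}{20NRB},\quad
\nu=\Big\lceil\max\Big\{\frac8{\mu\eta},\frac{17DB}{\mu^2}\Big\}\Big\rceil.
\]
For a large enough $C_0$, we have $P>\nu$ and $8BD/(\mu(P-1))\le\eta/2$.

\medskip\noindent\emph{Step 1: lists at random points.}
We construct a randomized procedure $\List(z)$ that outputs $B$ field elements and satisfies
\begin{equation}\label{eq:list}
\Pr[Q(z)\in\List(z)]\ge\mu\qquad\text{for uniform }z\in V.
\end{equation}
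Let $\bar p$ be $p$ truncated to $k_0=\lceil\log(4/\gamma)\rceil$ fractional digits. Then $\E[\bar pf_j]\ge\gamma/4$. Since $\E f_j=0$, it follows that $\E[(2\bar p-1)f_j]\ge\gamma/2$.

On input $z$, draw the blocks other than block $j$, the sign $e_j$, and a uniform multiple $\theta$ of $2^{-k_0}$ in $[0,1)$. Call these choices $\omega$. For $r\in\{0,1\}^\ell$, let $x$ be the individual with these other blocks and with $j$th block $(z,r,e_j)$. Put $H_{z,\omega}(r)=e_j$ if $\theta<\bar p(x)$, and $H_{z,\omega}(r)=-e_j$ otherwise. Then
\[
\E_{z,\omega}\big[\widehat H_{z,\omega}(Q(z))\big]=\E[(2\bar p-1)f_j]\ge\gamma/2.
\]
The coefficient is at most $1$, so it is at least $\gamma/4$ with probability at least $\gamma/4$. Run Fact~\ref{fact:gl} on $H_{z,\omega}$ with $\kappa=\gamma/4$, discard strings that are not field elements, and pad the list to length $B$. This gives \eqref{eq:list}.

\medskip\noindent\emph{Step 2: evaluation from one correct value.}
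We construct a randomized procedure $\Eval_{w,v}(z)$ such that, for every fixed $z\in V$,
\begin{equation}\label{eq:eval}
\Pr[\Eval_{w,Q(w)}(z)\ne Q(z)]\le\eta\qquad\text{for uniform }w\in V.
\end{equation}
Draw $\zeta_0\in\F\setminus\{0\}$ and $g_2\in V$ uniformly. Choose $g_1\in V$ so that the curve $\Gamma(\zeta)=z+\zeta g_1+\zeta^2g_2$ satisfies $\Gamma(\zeta_0)=w$. For $\zeta=1,\dots,\nu$, run $\List(\Gamma(\zeta))$ with fresh coins, and pair $\zeta$ with each returned value. This yields at most $B\nu$ distinct pairs.

Since $\mu\nu/2>\sqrt{4DB\nu}$, Fact~\ref{fact:sudan} lists all polynomials of degree at most $2D$ that pass through at least $\mu\nu/2$ pairs. There are at most $4B/\mu$ of them. Output $G(0)$ for the first listed $G$ with $G(\zeta_0)=v$, or output $0$ if there is none.

For uniform $w$, the variables $g_1,g_2,\zeta_0$ are independent and uniform. The points $\Gamma(1),\dots,\Gamma(\nu)$ are therefore uniform and pairwise independent. By \eqref{eq:list} and Chebyshev's inequality, the polynomial $Q\circ\Gamma$ is missing from the list with probability at most $4/(\mu\nu)\le\eta/2$. The list and $Q\circ\Gamma$ are jointly independent of $\zeta_0$. Hence some other listed polynomial agrees with $Q\circ\Gamma$ at $\zeta_0$ with probability at most $(4B/\mu)\cdot2D/(P-1)\le\eta/2$. If neither event occurs and $v=Q(w)$, the output is $Q(\Gamma(0))=Q(z)$. This proves \eqref{eq:eval}.

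\medskip\noindent\emph{Step 3: selecting a candidate.}
Independently for $k=1,\dots,R$, draw a uniform $w_k\in V$ and a uniform entry $v_k$ of $\List(w_k)$. \emph{Candidate $k$} answers a question $z'\in V$ by running $\Eval_{w_k,v_k}(z')$ with fresh coins.

Ask every candidate about the input $z$. While two surviving candidates disagree about $z$, take the first such pair and run the following contest, starting at $z'=z$.
\begin{itemize}
\item If the $h$-part of $z'$ is zero, compute $Q(z')$ by \eqref{eq:ends}. Eliminate each of the two whose answer at $z'$ was wrong, and stop.
\item Otherwise take the first $i$ with $h_i\ne0$, and ask both candidates about $(z')^{i,0}$ and $(z')^{i,1}$. If a candidate's three answers violate \eqref{eq:split}, eliminate it and stop. If neither does, they disagree at one of the two new points. Continue from the first such point, keeping their answers there.
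\end{itemize}
Finally, output the survivors' common answer at $z$, or $0$ if none survives.

A contest asks at most $4N$ questions and eliminates at least one candidate. It never eliminates a candidate all of whose answers are correct. In total, at most $5NR$ questions are asked.

Call candidate $k$ \emph{honest} if $v_k=Q(w_k)$. By \eqref{eq:list}, this has probability at least $\mu/B$, so some candidate is honest except with probability $\exp(-3)$. Condition on the set of honest candidates. Consider an ideal execution in which each question to an honest candidate receives the true value of $Q$. Alongside it, run that candidate's $\Eval$ and record whether it errs. The real and ideal executions coincide until the first recorded error.

In the ideal execution, the questions are determined by the data and coins of the dishonest candidates. They are thus independent of the points $w_k$ of the honest ones. Conditioning on honesty multiplies the bound in \eqref{eq:eval} by at most $B/\mu$. So an error is recorded with probability at most $5NR\cdot\eta B/\mu=1/4$. If there is an honest candidate and no error is recorded, that candidate survives and the output is $Q(z)$.

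The failure probability is at most $\exp(-3)+1/4<0.3$. The remaining slack covers the failures of field sampling and of the algorithm in Fact~\ref{fact:sudan}.

\medskip\noindent\emph{Cost.}
The algorithm makes $\poly(DN\ell/\gamma)$ queries, evaluations of $\Phi$, and coordinatewise operations on vectors of length $M+2N$. The rest of its work is polynomial in $DN\ell/\gamma$. This gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The class consists of guessing distinguishers $A_1,\dots,A_T$. Each $A_j$ computes a value for $Q(z_j)$ and guesses the corresponding value of $f_j(x)$.

The distinguisher $A_1$ computes $Q(z_1)$ exactly, as an average of $2^a$ values of $\Phi$. For $j\ge2$, applying \eqref{eq:split} to the $b$ coordinates that are free in $V_j$ but not in $V_{j-1}$ expresses $Q(z_j)$ as an average of $2^b$ values of $Q$ on $V_{j-1}$. The distinguisher $A_j$ obtains each of them by a majority vote over $O(b+\log(1/\gamma))$ runs of $\Dec^p(j-1,\cdot)$. Since $b\le a\le N$, the cost and query bounds follow. Nature is sampled by evaluating $Q$ from its definition.

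Let $p$ be $(\A,\eps_T-\gamma)$-OI. We show by induction that $\E[pf_j]\ge\gamma/2$ for every $j$. For $j=1$, apply Lemma~\ref{lem:maj} with $\eta=0$. If the claim holds for $j-1$, then by Lemma~\ref{lem:decode} each majority vote errs with probability at most $2^{-b}\gamma/4$. So $A_j$ guesses $f_j(x)$ except with probability $\gamma/4$, and Lemma~\ref{lem:maj} gives the claim for $j$.

Lemma~\ref{lem:decode} now applies at level $T$. By \eqref{eq:ends}, $2^N\Dec^p(T,(y,\mathbf 0,\mathbf 1))$ equals $\Sigma(y)$ with probability at least $2/3$.
\end{proof}

\subsection{Hardness of OI Relative to an Oracle}

A \emph{$\Phi$-gate} reads its input as $\ell$-bit integers modulo $P$ and returns the value of $\Phi$. For a Boolean vector $w$, let $\eq_w$ be the multilinear polynomial that is $1$ at $w$ and $0$ elsewhere on the Boolean cube.

\begin{lemma}\label{lem:oracle}
Let $M=2N$, and let $P$ exceed a suitable absolute constant. There is a polynomial $\Phi$, of degree at most two in each variable, such that no circuit with $\Phi$-gates and size at most $2^{N-1}$ computes $\Sigma(y)$ for all $y\in\{0,1\}^{2N}$.
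\end{lemma}

\begin{proof}
Choose $\Phi$ uniformly among such polynomials. Fix a circuit and run it on all $2^{2N}$ inputs. It evaluates $\Phi$ on a set $Z$ of at most $2^{3N-1}$ points. Condition on the queries and their answers. The circuit's outputs are now fixed. The polynomial $\Phi$ is uniform on a coset of the space $\mathcal K$ of polynomials that have degree at most two in each variable and vanish on $Z$.

The multilinear polynomials vanishing on $Z$ form a space of dimension at least $2^{3N-1}$. They are determined by their values on the cube. So there are at least $2^{3N-1}$ Boolean points $w=(y,u)$ at which one of them, say $G_w$, is nonzero. These points involve at least $2^{2N-1}$ distinct values of $y$.

The product $G_w\eq_w$ belongs to $\mathcal K$, and on the cube it is nonzero exactly at $w$. Hence the linear map $\Psi\mapsto(\sum_u\Psi(y,u))_{y\in\{0,1\}^{2N}}$ has rank at least $2^{2N-1}$ on $\mathcal K$. The circuit is therefore correct everywhere with probability at most $P^{-2^{2N-1}}$. There are $2^{O(N2^N)}$ circuits, and $N2^N\le2^{2N-1}$, so a union bound completes the proof.
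\end{proof}

\begin{theorem}\label{thm:rel}
There is an absolute constant $C$ with the following property. Let $s\ge2$ and $\Lambda=(T\log s/\gamma)^C$, and suppose that $s\ge q\ge\Lambda$. There are a function $\Phi$, a Nature on individuals of at most $\Lambda$ bits, and a class $\A$ of $(s,q)$-distinguishers with $\Phi$-gates, such that every $(\A,\eps_T-\gamma)$-OI predictor with $\Phi$-gates has size at least $s\,q^{T-1}/\Lambda^T$.
\end{theorem}

\begin{proof}
For any $N\le T\log s$, take $D=6N$ and a prime $P=(N/\gamma)^{O(1)}$ large enough for Theorem~\ref{thm:reduction} and Lemma~\ref{lem:oracle}. Take $\Phi$ from that lemma. One gate evaluates it, so $L=O(N\ell)$.

An OI predictor of size $S$ for the instance of Theorem~\ref{thm:reduction} gives a randomized circuit for $\Sigma$. Repeat it $O(N)$ times, take the majority, and fix coins that work for all $y\in\{0,1\}^{2N}$. The resulting circuit has size $O(NK(S+L))$.

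Choose an absolute $C'$ so that, for $\Lambda_0=(T\log s/\gamma)^{C'}$ and all $N\le T\log s$, this size is at most $\Lambda_0S$, and both $KL$ and the length of an individual are at most $\Lambda_0$. Choose $C$ so that $\Lambda\ge(2\Lambda_0)^2$. Now set
\[
a=\lfloor\log(s/\Lambda_0)\rfloor,\qquad b=\lfloor\log(q/\Lambda_0)\rfloor,\qquad N=a+(T-1)b.
\]
The distinguishers have size at most $s$ and make at most $q$ queries. Lemma~\ref{lem:oracle} gives
\[
S>\frac{2^N}{2\Lambda_0}\ge\frac{s\,q^{T-1}}{(2\Lambda_0)^{T+1}}\ge\frac{s\,q^{T-1}}{\Lambda^T}.\qedhere
\]
\end{proof}

Taking $T=\tau$ proves Theorem~\ref{res:rel}. The theorem also applies when $\eps<1/4$ varies with $s$. Take $T=\tau-2$ and $\gamma=\eps_T-\eps$. Proposition~\ref{prop:tau} gives $\gamma\ge\eps_{\tau-2}-\eps_\tau=\eps_\tau/(\tau-2)=\Omega(\eps^3)$. The lower bound is then $(s/\Lambda)(q/\Lambda)^{\tau-3}$, with $\Lambda=(\log s/\eps)^{O(1)}$.

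\subsection{Hardness of OI from Counting Problems}\label{sec:counting}

In the ensembles below, an instance is indexed by a size parameter and a prime $P$ from a stated range. Both are given to the predictor. We say that a predictor \emph{is OI for the ensemble} if it is OI on all sufficiently large instances. A reduction picks its prime by random sampling. Both corollaries also hold with circuit size in place of time.

\begin{corollary}\label{cor:clique}
Fix $k\ge3$ and $0<\eps<\eps_k$. There is an ensemble, with size parameter $n$ a power of two, that has individuals of $\widetilde O(n^2)$ bits, a Nature sampleable in polynomial time, and $k$ distinguishers that run in time $\widetilde O(n^3)$ and make $\widetilde O(n)$ queries. If a predictor computable in time $t(n)$ is $\eps$-OI for this ensemble, then $k$-cliques in $n$-vertex graphs can be counted in randomized time $\widetilde O(t(n)+n^2)$.
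\end{corollary}

\begin{proof}
Let $n=2^b$, $a=b$, $T=k$, and $n^k<P\le2n^k$, and fix a rational $\gamma\in(0,\eps_k-\eps]$. Identify vertices with $\{0,1\}^b$, split $u$ into $k$ blocks $u^{(i)}$ of length $b$, and define
\[
\Phi(y,u)=\prod_{1\le i<i'\le k}\ \sum_{v,w\in\{0,1\}^b}y_{vw}\,\eq_v(u^{(i)})\,\eq_w(u^{(i')}).
\]
Here $M=n^2$ and $L=\widetilde O(n^2)$, while $D$, $N$ and $\ell$ are $O(\log n)$. For large $n$, Theorem~\ref{thm:reduction} applies with polylogarithmic $K$. When $y$ is an adjacency matrix with zero diagonal, $\Sigma(y)$ is $k!$ times the number of $k$-cliques. This integer is less than $P$, so it is recovered exactly.
\end{proof}

Graphs of other sizes can be padded with isolated vertices. Taking $k=\tau$ gives the first part of Theorem~\ref{res:fine}.

\paragraph{The exact exponent.}
For $0<\alpha\le1$, let $\mathsf H(\alpha)$ be the following hypothesis. For all $\beta>0$ and $\alpha'<\alpha$, no randomized algorithm counts the satisfying assignments of $N$-variable fan-in-two formulas of depth at most $\beta N$ in time $O(2^{\alpha'N})$. The case $\alpha=1$ is a counting analogue of the satisfiability hypotheses for general formulas studied in \cite{AHVW16}.

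\begin{corollary}\label{cor:formula}
Assume $\mathsf H(\alpha)$, and fix $0<\eps<1/2$ and $0<\kappa<\alpha$. There is an ensemble with $\tau$ distinguishers, each with running time and query complexity at most $s$, where $s\to\infty$, and with a Nature sampleable in time $s^{O(1)}$, for which no predictor computable in time $s^{(\alpha-\kappa)\tau}$ is $\eps$-OI.
\end{corollary}

\begin{proof}
Let $T=\tau$, $a=b$ and $N=\tau b$, and fix a rational $\gamma\in(0,\eps_\tau-\eps]$. Other values of $N$ are handled by adding dummy variables. For a small constant $\beta>0$, take a complete binary tree of depth $\rho=\lfloor\beta N\rfloor$, and give every node its own $y$-variables. A leaf computes $y_0+\sum_iy_iu_i$. An internal node whose children compute $G$ and $G'$ computes $y_0+y_1G+y_2G'+y_3GG'$.

The root polynomial $\Phi$ has degree less than $3\cdot2^\rho$. Every formula of depth at most $\rho$ agrees on the cube with $\Phi(y,\cdot)$, for a setting of $y$ that can be read off from the formula. Let $P$ range over the primes of $\ell=O(N)$ bits, with $\ell$ large enough that $P>2^N$ and Theorem~\ref{thm:reduction} applies. Then $\Sigma(y)$ is the number of satisfying assignments.

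For an absolute constant $C$ and all large $N$, we have $KL\le2^{C\beta N}$. So we may take $s=2^{b+C\beta N}$. A predictor as in the statement would let us count satisfying assignments in time
\[
O\big(KL\cdot s^{(\alpha-\kappa)\tau}\big)\le O\big(2^{(\alpha-\kappa+C\beta(\tau+1))N}\big).
\]
For $\beta<\kappa/(C(\tau+1))$, this contradicts $\mathsf H(\alpha)$.
\end{proof}

When $q=s$, Theorem~\ref{thm:upper} gives predictors of size $O(s^\tau)$. Under the circuit version of $\mathsf H(1)$, the exponent $\tau$ is therefore exact for ordinary circuits as well.

\paragraph{The role of an assumption.}
Fix $\eps$ and suppose that $d\le s$. Given $x$ and the at most $\tau$ signed distinguishers chosen by Algorithm~1, a single polynomial-time machine computes the returned prediction. Its input has $\widetilde O(s)$ bits. If every language in $\mathsf P$ had linear-size circuits, hard-wiring the distinguishers would give an OI predictor of size $\widetilde O(s)$. An unconditional lower bound of $s^{1+\Omega(1)}$ for oracle access in the plain model would thus show that $\mathsf P$ does not have linear-size circuits.

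\end{document}
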